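# Three Scenarios Can Make the VCG Mechanism Exponentially Manipulable in Two-Stage Reserve Markets with Discrete Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weekly auction for control reserves is often cleared against scenarios for the daily auctions that follow it. We study the Vickrey-Clarke-Groves (VCG) mechanism in such markets, under conditions that put every deterministic outcome in the core: single-product bids with increasing marginal costs, convex daily supply, and polymatroid requirements. We ask by what factor the total utility of a group of bidders can exceed its joint marginal contribution. Consider $d$ products, $s$ scenarios, and requirements made of pools, each served by a given set of products. With continuous bids, the worst factor is exactly $d-\lceil (d-1)/s\rceil$. With bids on a grid, it is the same for $s\le 2$, it is $2^{\Theta(d)}$ for every fixed $s\ge3$, and it is $\min(d,s)^{(1/2+o(1))d}$ when both parameters grow. The grid lower bounds use only bids for a single increment. For arbitrary polymatroid requirements we give upper bounds that do not depend on $s$.

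**Keywords:** Control reserves, VCG mechanism, core, stochastic programming, shill bidding.

## 1. Introduction

A transmission system operator (TSO) buys control reserves in advance, to balance supply and demand in real time. In the Swiss market, part of the reserve is bought weekly and the rest daily. The weekly auction minimizes the cost of the accepted bids plus the expected daily cost, computed from a few price scenarios (Abbaspourtorbati and Zima, 2016).

Under the VCG mechanism, truthful bidding is a dominant strategy in such an auction. Collusion and shill bidding can still pay when the outcome is outside the *core* (Ausubel and Milgrom, 2006). Sessa, Walton and Kamgarpour (2017) excluded this for a single-stage market with one product, when bids lie on a grid and have increasing marginal costs. They asked whether the guarantee extends to the two-stage market, and suggested passing to continuous bids.

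Karaca et al. (2019, Theorem 5) extended the single-stage guarantee to several products under polymatroid requirements. Their Example 2 shows that other requirements, such as those linking secondary and tertiary reserves, can break it without any uncertainty. Karaca and Kamgarpour (2018) measured such failures by the *supermodularity ratio* and bounded it in terms of the number of bidders. More recently, Singhal et al. (2026) proposed a two-stage VCG mechanism for uncertain production and listed collusion as a remaining concern.

The objective of this paper is to determine how much of the guarantee survives uncertainty alone. We therefore assume that the market would be in the core if any one scenario were certain. Some loss is to be expected, since sums of substitutes valuations need not be substitutes (Murota, 2003; Balkanski and Paes Leme, 2018). We are not aware of an earlier bound on this loss in terms of the numbers of products and scenarios.

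For pooled requirements, we find the exact worst-case factor under continuous bids (Theorem 2). It is always below the number of products. Under grid bids the factor is $\lceil d/2\rceil$ for two scenarios and exponential in $d$ for three, and we determine its exponent asymptotically (Theorem 3). The exponential loss shows up in payments to colluding losers (Theorem 4). With $d-1$ scenarios, the largest rate already occurs when the only constraints are a local minimum in each area and a total requirement (Theorem 5).

The proofs build on several known ideas. Sign-compatible decompositions go back to Graver (1975), and Hemmecke and Schultz (2003) studied them in stochastic programming. Baldwin and Klemperer (2019) and Nguyen and Vohra (2024) describe complementarity through the directions in which demand changes. We also use the integrality theory of Edmonds (1970), and the matrices of Alon and Vu (1997), which extend a construction of Håstad (1994).

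Section 2 sets up the market. Section 3 proves the upper bounds and constructs the examples. Section 4 evaluates the bounds and discusses their limits.

## 2. Two-stage auction market setup

There are $d\ge2$ products, indexed by $[d]=\{1,\dots,d\}$. A product may be a type of reserve or a location. We measure power in multiples of the bid increment. For $w\in\mathbb R^d$ and $A\subseteq[d]$, write $w(A)=\sum_{i\in A}w_i$, $w^+=\max(w,0)$ and $w^-=\max(-w,0)$.

### 2.1 The clearing model

The total procured amounts must lie in
$$P=\{v\in\mathbb R^d:\ v(A)\ge M(A)\ \ \forall A\subseteq[d]\},$$
where $M$ is integer valued, nondecreasing and supermodular, with $M(\emptyset)=0$. These are the *polymatroid requirements* of Karaca et al. (2019).

We call the requirements *pooled* if
$$M(A)=\sum_{\emptyset\ne B\subseteq A}M_B$$
for integers $M_B\ge0$. Pool $B$ needs $M_B$ units from the products in $B$. By Hall's theorem, $v\in P$ exactly when $v\geq0$ can serve all pools without using a unit twice. Local minimums and nested quality classes are of this form.

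There are $s$ scenarios, with probabilities $\alpha_\omega>0$. In scenario $\omega$, the daily cost of product $i$ is a function $f_{\omega i}:\mathbb R_+\to\mathbb R_+$. It is convex, nondecreasing and piecewise linear, with finitely many integer breakpoints and $f_{\omega i}(0)=0$. After weekly purchases $x$, the daily cost and its expectation are
$$D_\omega(x)=\min\Big\{\sum_i f_{\omega i}(y_i):\ y\ge0,\ x+y\in P\Big\},\qquad D=\sum_\omega\alpha_\omega D_\omega .$$
These functions are convex, piecewise linear and finite on $\mathbb R^d$.

Each weekly bidder $j\in L$ offers one product. Its bid $c_j$ is a continuous, convex, nondecreasing function on $[0,n_j]$ with $c_j(0)=0$. We distinguish two formats.

- With *continuous bids*, any amount $p_j\in[0,n_j]$ can be accepted.
- With *grid bids*, $n_j$ and $p_j$ are integers, and $c_j$ is linear between integers.

A grid bid with $n_j=1$ is a *single-increment bid*. It trivially satisfies the strict marginal cost condition of Sessa et al. (2017).

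For $S\subseteq L$, the auction is cleared by
$$J^\star(S)=\min_p\ \sum_{j\in S}c_j(p_j)+D(x),\tag{1}$$
where $x_i$ is the total amount accepted from the bidders in $S$ who offer product $i$.

### 2.2 The VCG mechanism

Let $p$ be optimal for $L$, and define
$$u_K=J^\star(L\setminus K)-J^\star(L),\qquad u_j=u_{\{j\}}.$$
The VCG payment to bidder $j$ is $c_j(p_j)+u_j$, so $u_j$ is its utility at the submitted bids. The outcome is in the core if and only if $\sum_{j\in K}u_j\le u_K$ for all $K$ (Sessa et al., 2017, Lemma 1).

**Definition 1.** The *core factor* of a market is the least $\kappa\ge1$ such that
$$\sum_{j\in K}u_j\le\kappa\,u_K\qquad\forall K\subseteq L.\tag{2}$$
We denote by $\kappa_c(d,s)$ and $\kappa_g(d,s)$ its supremum over pooled markets with $d$ products and $s$ scenarios, for continuous and grid bids respectively.

These suprema are the reciprocals of the worst-case supermodularity ratios of Karaca and Kamgarpour (2018). They are nondecreasing in $d$ and $s$, since we can add an unused product or repeat a scenario.

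A single bidder submitting all the bids in $K$ would be paid $u_K+\sum_{j\in K}c_j(p_j)$. Hence, by (2), spreading these bids over several identities multiplies the payment by at most $\kappa$.

**Example 1.** The increment is 200 MW. Each of three areas needs 200 MW, and 800 MW are needed in total. Two scenarios are equally likely. In the first, areas 1 and 3 each have 200 MW available daily at zero price. In the second, areas 2 and 3 do. Every further increment costs 20,000 CHF. In thousands of CHF, for $x\in\{0,1\}^3$,
$$D(x)=10\big[(1-x_1)+(1-x_2)+(1-x_1-x_3)^++(1-x_2-x_3)^+\big].$$
Plants 1, 2 and 3, one in each area, ask 11, 11 and 8 for one increment. The total costs are:

| Accepted | none | 1 | 2 | 3 | 1,2 | 1,3 | 2,3 | all |
|---|---|---|---|---|---|---|---|---|
| Cost | 40 | 31 | 31 | 28 | 22 | 29 | 29 | 30 |

Thus $u_1=u_2=u_{\{1,2\}}=6$, and the core factor is 2. Plant 1 loses when plant 2 is absent and wins when plant 2 enters, so payoff monotonicity fails.

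We now determine how large this effect can be.

## 3. Worst-case core factors

We use two standard facts.

**(F1)** For $v\in P$, the sets with $v(A)=M(A)$ are closed under union and intersection. Their indicator vectors therefore span the same space as those of a chain among them (see Schrijver, 2003).

**(F2)** Take a collection of vectors of the forms $e_k-e_i$ and $\pm e_i$ in $\mathbb R^V$. Form a graph on $V$ with an edge $ik$ for each vector $e_k-e_i$. Call a component *closed* if it contains no $i$ for which $e_i$ or $-e_i$ is in the collection. The span of the collection is $\{w: w(B)=0\text{ for all closed components }B\}$.

### 3.1 Upper bounds for polymatroid requirements

Fix $K\subseteq L$. Let $p$ and $p'$ be optimal for $L$ and $L\setminus K$, with $p'_j=0$ on $K$. Let $x$ and $x+z$ be their product totals. A vector $g$ *conforms* to $z$ if each nonzero $g_i$ has the sign of $z_i$.

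**Definition 2.** A *splitting* is a decomposition $z=\sum_k g^k$ into finitely many vectors conforming to $z$, together with numbers $\gamma_k$, such that
$$D\Big(x+\sum_k\theta_kg^k\Big)-D(x)\le\sum_k\theta_k\gamma_k\qquad\text{whenever all }\theta_k\in[0,1],\tag{3}$$
with equality when all $\theta_k=1$.

Our first lemma turns a splitting into a bound on utilities.

**Lemma 1.** *Let $\kappa\ge1$. The inequality in (2) holds for $K$ in each of the following cases.*

*a) Bids are continuous, and there is a splitting in which each $g^k$ has at most $\kappa$ negative coordinates.*

*b) Bids are on the grid, and there is a splitting into integer vectors with $\|(g^k)^-\|_1\le\kappa$.*

**Proof.** We write $\delta=p'-p$ as a sum of *moves* $h\in\mathbb R^L$ that conform to $\delta$.

While some product has one bidder with a negative remaining change and another with a positive one, split off a transfer between them that exhausts one of the two changes. Let $\hat\delta$ be what is left. Its nonzero entries for product $i$ have the sign of $z_i$ and sum to $z_i$.

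In case b), distribute the $|z_i|$ unit changes for each product $i$ among the indices $k$, giving $|g^k_i|$ of them to $k$. This produces one integer move for each $k$.

In case a), let $\beta$ range over all choices of one bidder $\beta(i)$ for each product with $z_i\ne0$. Put $\lambda_\beta=\prod_i\hat\delta_{\beta(i)}/z_i$. These weights sum to 1. For each $k$ and $\beta$, take the move $\lambda_\beta\sum_i g^k_ie_{\beta(i)}$. These moves sum to $\hat\delta$.

In both cases, each move decreases at most $\kappa$ bidders. It changes the product totals by $\lambda g^k$ for some $k$ and $\lambda\geq0$, where $\lambda=0$ for a transfer. For each $k$ the weights $\lambda$ sum to 1. Give such a move the charge
$$\Lambda(h)=\lambda\gamma_k+\sum_{j:\delta_j\ne0}\frac{h_j}{\delta_j}\big(c_j(p'_j)-c_j(p_j)\big).$$
The charges sum to $u_K$.

Adding any set of moves to $p$ gives an admissible allocation, since it lies between $p$ and $p'$ and is integral in case b). By (3) and convexity of the bids, its cost exceeds $J^\star(L)$ by at most the total charge of these moves. Taking a single move and using optimality of $p$ gives $\Lambda(h)\ge0$. Taking all moves that decrease a given $j\in K$ reduces its allocation to zero, so
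$$u_j\le\sum_{h:\,h_j<0}\Lambda(h).$$
Summing over $j\in K$ counts each charge at most $\kappa$ times. ∎

**Theorem 1.** *For any polymatroid requirements, the core factor is at most*

*a) $d-1$, if bids are continuous;*

*b) $d-1$, if bids are on the grid and $s\le2$;*

*c) $d^{(d+3)/2}$, if bids are on the grid and $s$ is arbitrary.*

The proof needs two more lemmas.

**Lemma 2.** *If $g(A)h(A)\ge0$ for all $A\subseteq[d]$, then for every $\xi\in\mathbb R^d$,*
$$D(\xi+g)-D(\xi)\le D(\xi+h+g)-D(\xi+h).$$

**Proof.** It suffices to treat one $D_\omega$. Call a $(d-1)$-dimensional face of its regions of linearity a *wall*. Each wall is the set of minimizers of $D_\omega(\xi)+\pi^\top\xi$ for some $\pi$. It therefore equals the Minkowski difference
$$\operatorname*{argmin}_{v\in P}\pi^\top v\ -\ \prod_i\operatorname*{argmin}_{y_i\ge0}\big(f_{\omega i}(y_i)-\pi_iy_i\big).$$
By (F1), the directions of a face of $P$ are spanned by vectors $e_k-e_i$ and $e_i$. The directions of a box are spanned by vectors $e_i$. By (F2), the wall has a normal $\mathbf 1_A$. By convexity, the gradient jumps by $\mu\mathbf 1_A$ with $\mu\ge0$ when the wall is crossed in the direction of increasing $\xi(A)$.

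For almost every $\xi$, the segment from $\xi$ to $\xi+h$ meets walls only transversally, in their relative interiors, and not at its endpoints. At each crossing, $\nabla D_\omega^\top g$ changes by $\mu\,\mathrm{sign}(h(A))\,g(A)\ge0$. Hence $\nabla D_\omega(\xi+h)^\top g\ge\nabla D_\omega(\xi)^\top g$ almost everywhere. Integrating in the direction $g$ proves the claim for almost every $\xi$, and continuity gives it for all $\xi$. ∎

**Lemma 3.** *If $s\le2$ and bids are on the grid, dropping the integrality of $p$ in (1) does not change $J^\star(S)$.*

**Proof.** Write the relaxation as a linear program with one variable for each linear piece of the weekly and daily curves. Each variable has integer bounds, possibly with no upper bound. There is one covering constraint for each scenario $\omega$ and set $A$.

Take an optimal vertex. By (F1), the tight covering rows of each scenario are spanned by those of a chain. The incidence matrix of two chains is totally unimodular (Edmonds, 1970; Schrijver, 2003), and remains so when unit rows are added. The vertex is therefore integral. ∎

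**Proof of Theorem 1.** Consider the pointed cone
$$\mathcal K=\{w:\ w(A)\ge0\text{ if }z(A)\ge0,\ \ w(A)\le0\text{ if }z(A)\le0\}.$$
It contains $z$, and its elements conform to $z$. Any decomposition $z=\sum_kg^k$ in $\mathcal K$ is a splitting, with
$$\gamma_k=D\Big(x+\sum_{l\le k}g^l\Big)-D\Big(x+\sum_{l<k}g^l\Big).$$
To see this, add the vectors $\theta_kg^k$ to $x$ in order. Apply Lemma 2 with $g=\theta_kg^k$ and $h=\sum_{l<k}(1-\theta_l)g^l$. Together with convexity, this shows that step $k$ adds at most $\theta_k\gamma_k$ to $D$.

By Carathéodory's theorem, $z=\sum_r\lambda_rg^r$ with $\lambda_r\ge0$ and at most $d$ extreme rays $g^r$ of $\mathcal K$. Each ray satisfies $d-1$ independent equations $g^r(A)=0$, so not all its coordinates are negative. Lemma 1a) gives a), and Lemma 3 then gives b).

For c), scale each $g^r$ to a primitive integer vector, meaning that its entries have no common divisor. By Cramer's rule and Hadamard's inequality, its entries are at most $d^{(d-1)/2}$ in absolute value. Split $z$ into $\lfloor\lambda_r\rfloor$ copies of each $g^r$ and the remainder $\sum_r(\lambda_r-\lfloor\lambda_r\rfloor)g^r$. The remainder is integral because $z$ is. All these vectors have 1-norm at most $d^2d^{(d-1)/2}$, and Lemma 1b) applies. ∎

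### 3.2 Pooled markets with continuous bids

For pooled requirements, the dependence on the number of scenarios can be found exactly.

**Theorem 2.** *For all $d\ge2$ and $s\ge1$,*
$$\kappa_c(d,s)=d-\Big\lceil\frac{d-1}{s}\Big\rceil .$$

Both inequalities come from the following object.

**Definition 3.** A *block system* on a set $V$ consists of $s$ families of nonempty subsets of $V$, called *blocks*, with two properties:

- the blocks within each family are pairwise disjoint;
- the solutions of $w(B)=0$, for all blocks $B$, form a line in $\mathbb R^V$.

A *generator* is a primitive integer vector on this line. It is unique up to sign.

The next lemma shows that every replacement of a coalition is built from generators.

**Lemma 4.** *In a pooled market, we can write $z=\sum_r\lambda_rg^r$ with $\lambda_r\ge0$ and at most $sd^2$ terms, so that:*

*a) each $g^r$ conforms to $z$ and is a generator of a block system on its support;*

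*b) if $\lambda_r=\sum_k\lambda_{rk}$ with $\lambda_{rk}\ge0$, then the vectors $\sum_r\lambda_{rk}g^r$ form a splitting, for suitable $\gamma_k$.*

**Proof.** *One scenario.* Fix $\omega$. Form a network with a root, a node for each product and a node for each pool. Each product $i$ has a weekly arc and a daily arc from the root, carrying $x_i$ and $y_i$. It also has a disposal arc to the root and an arc to each pool containing it. Pool $B$ sends exactly $M_B$ to the root. All flows are nonnegative.

Optimal daily decisions $y$ for $x$ and $y'$ for $x+z$ give two circulations. Decompose their difference into conforming flows on simple cycles. A simple cycle passes through the root at most once. Its restriction to the weekly arcs is thus a positive multiple of a *type* $\eta\in E\cup\{0\}$, where
$$E=\{e_k-e_i,\ e_k,\ -e_i:\ z_k>0,\ z_i<0\},\qquad |E|\le d^2.$$

Group the cycles by type. Let group $\eta$ change the weekly amounts by $a^\omega_\eta\eta$ and the daily amounts by $\Delta^\eta$. Put
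$$\Gamma_\eta=\sum_{i:\,y_i'\ne y_i}\frac{\Delta^\eta_i}{y'_i-y_i}\big(f_{\omega i}(y'_i)-f_{\omega i}(y_i)\big).$$
Adding a fraction $t_\eta\in[0,1]$ of each group to the first circulation keeps it feasible. By convexity, the change in $D_\omega$ is at most $\sum_\eta t_\eta\Gamma_\eta$, with equality when all $t_\eta=1$.

Taking only the group of type 0 shows that $\Gamma_0\ge0$. Taking all the other groups shows that $\Gamma_0\le0$. We may therefore discard type 0. We obtain a linear function $\ell_\omega$ on $\mathbb R^E$ such that
$$D_\omega\Big(x+\sum_\eta b_\eta\eta\Big)-D_\omega(x)\le\ell_\omega(b)\qquad\text{for }0\le b\le a^\omega,\tag{4}$$
with equality at $b=a^\omega$. Moreover, $\sum_\eta a^\omega_\eta\eta=z$.

*All scenarios.* Let $\mathcal C$ be the cone of $b=(b^1,\dots,b^s)\ge0$ for which $\sum_\eta b^\omega_\eta\eta$ is the same vector $g(b)$ for every $\omega$. Then $a=(a^1,\dots,a^s)\in\mathcal C$ and $g(a)=z$. By (4), any decomposition of $a$ within $\mathcal C$ gives a splitting, in which the summand $b$ contributes the vector $g(b)$ and the number $\sum_\omega\alpha_\omega\ell_\omega(b^\omega)$.

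Write $a$ as a nonnegative combination of at most $s|E|$ extreme rays of $\mathcal C$. It remains to show that $g=g(b)$ is a multiple of a generator whenever $b$ is extreme.

All types conform to $z$, so they cannot cancel. Thus $g\ne0$, and every type used by $b$ is supported in $V=\operatorname{supp}g$. Let family $\omega$ consist of the closed components, in the sense of (F2), of the types used by $b^\omega$. Then $g(B)=0$ for every block $B$.

Conversely, suppose $w\in\mathbb R^V$ satisfies $w(B)=0$ for every block. By (F2), there is a real vector $\beta$, supported in $\operatorname{supp}b$, with $\sum_\eta\beta^\omega_\eta\eta=w$ for all $\omega$. Then $b\pm\varepsilon\beta\in\mathcal C$ for small $\varepsilon$. Since $b$ is extreme, $\beta$ is a multiple of $b$, so $w$ is a multiple of $g$. ∎

In the other direction, a generator can be realized by a market.

**Lemma 5.** *Let $g$ be a generator of a block system on $[d]$, with entries of both signs. There is a pooled market with $s$ equally likely scenarios and single-increment bids in which a set $K$ of $\|g^-\|_1$ bidders satisfies*
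$$u_j=u_K=1\qquad\forall j\in K.$$
*If the blocks are the edges of a spanning tree on $[d]$, the same holds with continuous bids.*

**Proof.** Let $x^\circ=g^-$ and $R=\|g\|_1$. Let $Z$ be the box with opposite corners $0$ and $g$.

*Step 1: the daily market.* We construct requirements and daily curves such that, for $z\in Z$,
$$D(x^\circ+z)=D(x^\circ)-\pi^\top z+\Phi(z),\tag{5}$$
where
$$\pi\ge0,\qquad\Phi(0)=\Phi(g)=0,\qquad\Phi(z)\ge d\,|z(B)|\ \text{ for every block }B.\tag{6}$$

Make each distinct block $B$ a pool, with $M_B=R|B|$. Fix a scenario $\omega$, and let $B_1,\dots,B_r$ be the blocks of family $\omega$. Let $B_{r+1}$ contain the remaining products. Put $A_l=B_1\cup\dots\cup B_l$ and $A_0=\emptyset$. Define $v\in\mathbb Z^d$ by adding up the following loads.

- Pool $B_l$, for $l\le r$, takes $R$ units from each of its products.
- Every other pool takes its whole demand from one of its products, chosen in the set $B_l$ of largest index $l\le r+1$ that it meets.
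- Each product in $B_{r+1}$ gets an additional load $R$.

Then $v_i\ge R\ge x_i^\circ$. The slack $v(A)-M(A)$ equals $R|A\cap B_{r+1}|$ plus the amount that products in $A$ supply to pools not contained in $A$. It is a nonnegative multiple of $R$.

Let $\mathcal T$ be the family of sets with zero slack. By construction, $\mathcal T$ contains $A_0,\dots,A_r$. Every member of $\mathcal T$ is a union of some of $B_1,\dots,B_r$, because a set that splits one of them or meets $B_{r+1}$ has positive slack.

In this scenario, offer $v_i-x^\circ_i$ units of product $i$ at zero price, and any further amount at unit price $H=sd(r+1)$. By the deficiency form of Hall's theorem,
$$D_\omega(x^\circ+z)=H\max_A\big(M(A)-v(A)-z(A)\big)=-H\min_{A\in\mathcal T}z(A).$$
The second equality holds because $\|z\|_1\le R$, so sets with positive slack do no better than $\emptyset$. Hence
$$\frac1sD_\omega(x^\circ+z)=-d\sum_{l=0}^rz(A_l)+\Phi_\omega(z),\qquad\Phi_\omega(z)=d\sum_{l=0}^r\Big(z(A_l)-\min_{A\in\mathcal T}z(A)\Big).\tag{7}$$
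The terms in the last sum are nonnegative, and terms $l-1$ and $l$ differ by $z(B_l)$. Thus $\Phi_\omega(z)\ge d|z(B_l)|$ for $1\le l\le r$. All terms vanish at $0$ and at $g$. Summing (7) over the scenarios gives (5) and (6).

*Step 2: the weekly bids.* Product $i$ has $|g_i|$ single-increment bidders. If $g_i<0$, they ask $\pi_i$ and belong to $K$. If $g_i>0$, they ask $\pi_i+1/\|g^+\|_1$.

Every allocation has totals $x^\circ+z$ with $z\in Z$. By (5), its cost is a constant plus
$$F(z)=\Phi(z)+\frac{\|z^+\|_1}{\|g^+\|_1}.\tag{8}$$
We have $F(0)=0$ and $F(g)=1$. Since $g$ is primitive, every other integer point of $Z$ violates a block equation, so it has $F\ge d\ge2$. Removing any nonempty subset of $K$ excludes $z=0$ and leaves $z=g$ available. Hence $u_j=u_K=1$.

Now suppose the blocks form a spanning tree, so that $g\in\{-1,1\}^d$. Let each bidder offer any amount in $[0,1]$ at the same unit price. Removing $j\in K$ forces $z_i=-1$ for its product $i$. By (6), the absolute values of $z$ at the ends of a tree edge differ by at most $\Phi(z)/d$. Therefore $|z_k|\ge1-\Phi(z)$ for every $k$, and (8) gives $F(z)\ge1$. Again $u_j=u_K=1$. ∎

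**Proof of Theorem 2.** Let $g$ be one of the generators in Lemma 4. Let $V$ be its support and $q$ its number of positive coordinates. Every block contains a positive coordinate, so each family has at most $q$ blocks. The block equations have rank $|V|-1$, which gives $|V|-1\le sq$. The number of negative coordinates is therefore
$$|V|-q\le|V|-\Big\lceil\frac{|V|-1}s\Big\rceil\le d-\Big\lceil\frac{d-1}s\Big\rceil .$$
Lemma 1a) gives the upper bound.

For $s=1$ the lower bound is trivial. For $s\ge2$, put $q=\lceil(d-1)/s\rceil$. Take a path that alternates between $q$ positive and $q-1$ negative vertices. Attach $d-2q+1\ge0$ further negative vertices as leaves to the positive ones. The tree has $d-1\le sq$ edges, so this can be done with all degrees at most $s$.

The edges of such a tree can be partitioned into $s$ matchings. These form a block system whose generator has $d-q$ entries equal to $-1$. Lemma 5 gives the lower bound, for both continuous and grid bids. ∎

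### 3.3 Pooled markets with grid bids

With continuous bids, only the number of negative coordinates of a generator mattered. On the grid their size matters too, because each increment can be sold by a different bidder.

**Theorem 3.** *For pooled markets with grid bids and $d\ge2$:*

*a) $\kappa_g(d,1)=1$ and $\kappa_g(d,2)=\lceil d/2\rceil$.*

*b) For every $s\ge3$,*
$$2^{\lfloor(d+2)/3\rfloor}-1\ \le\ \kappa_g(d,s)\ \le\ d^3s^{(d+1)/2}.$$

*c) As $\sigma=\min(d,s)\to\infty$,*
$$\kappa_g(d,s)=\sigma^{(1/2+o(1))d}.$$

*All the lower bounds hold with single-increment bids.*

For c) we use the following theorem of Alon and Vu (1997). Let $\chi(n)$ be the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Then
$$\chi(n)=n^{(1/2+o(1))n}.\tag{9}$$

**Proof.** a) The upper bounds follow from Lemma 3 and Theorem 2. The trees in the proof of Theorem 2 give the lower bound.

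b) In the incidence matrix of a block system, each column has at most $s$ ones. By Cramer's rule and Hadamard's inequality, the entries of a generator are at most $s^{(d-1)/2}$ in absolute value. In Lemma 4, split $z$ into $\lfloor\lambda_r\rfloor$ copies of each $g^r$ and one integer remainder. Each of these vectors has 1-norm at most $sd^2\cdot d\,s^{(d-1)/2}$. Lemma 1b) gives the upper bound.

For the lower bound, let $n=\lfloor(d-1)/3\rfloor$. The case $n=0$ is trivial. Otherwise take products $t_0$ and $t_k,t'_k,t''_k$ for $1\le k\le n$, with the three families
$$\big\{\{t_{k-1},t'_k\}\big\}_{k=1}^n,\qquad\big\{\{t_{k-1},t''_k\}\big\}_{k=1}^n,\qquad\big\{\{t'_k,t''_k,t_k\}\big\}_{k=1}^n.\tag{10}$$
Each family consists of disjoint sets. The block equations have the generator
$$g_{t_k}=2^k,\qquad g_{t'_k}=g_{t''_k}=-2^{k-1}.$$
Applying Lemma 5 to $-g$ gives the factor $2^{n+1}-1$.

c) The upper bound follows from b) when $s\le d$, and from Theorem 1c) when $s>d$.

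For the lower bound, put
$$T=\Big\lceil\frac{d-1}{\sigma-1}\Big\rceil,\qquad n=\Big\lfloor\frac{d-1}T\Big\rfloor .$$
Then $\lfloor(\sigma-1)/2\rfloor\le n\le s-1$, $\,1+Tn\le d$, and $Tn=(1-o(1))d$.

Choose a $0$-$1$ matrix $G$ of order $n$ and indices $i,j$ with $|(G^{-1})_{ij}|=\chi(n)$. Take a variable $\xi_0$ and vectors $w^1,\dots,w^T\in\mathbb R^n$, and write $\xi_k$ for the coordinate $w^k_i$. Impose $T$ groups of equations,
$$Gw^k+\xi_{k-1}e_j=0,\qquad k=1,\dots,T.\tag{11}$$
Each equation says that a set of variables sums to zero. The solutions form a line, parametrized by $\xi_0$, on which $|\xi_T|=\chi(n)^T|\xi_0|$.

Assign the $n$ equations of each group to different families. Across groups, variables are shared only between equation $j$ of group $k$ and the equations of group $k-1$. Since $s\ge n+1$, we can give that equation a family not used by group $k-1$. The result is a block system.

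Its generator has $|\xi_0|\ge1$. It has entries of both signs, because $\xi_0$ belongs to a block. Choose the sign so that $\xi_T<0$. Lemma 5 and (9) give
$$\kappa_g(d,s)\ge\chi(n)^T=\sigma^{(1/2+o(1))d}.\qquad ∎$$

Sessa et al. (2017, Theorem 4) showed that in their single-stage market, losers cannot gain by jointly lowering their bids, and multiple identities do not pay. With three scenarios, both statements fail by an exponential margin.

**Theorem 4.** *For every $n\ge1$, there is a pooled market with $3n+2$ products, three equally likely scenarios and single-increment bids, in which a set $K_0$ of $2^n$ bidders for one product has the following properties.*

*(i) Their true costs sum to $3/2$, and they all lose when bidding truthfully.*

*(ii) If they all bid zero, they all win and are paid $2^n$ in total.*

*(iii) One bidder offering the same $2^n$ increments at zero price is paid $1$.*

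**Proof.** Add to (10) a product $o$, and add the block $\{o,t_n\}$ to the first family. The generator $g$ extends by $g_o=-2^n$.

Run the construction of Lemma 5 with one change, in scenario 1. List the new block last, as $B_r$. Use the price $H=sdr$, and let both sums in (7) run over $l=0,\dots,r-1$.

Then $\pi_o=0$. Properties (5) and (6) still hold, except that for the new block we only have the one-sided bound
$$\Phi(z)\ge d\big(z(A_{r-1})-z(A_r)\big)=-d\,(z_o+z_{t_n}).$$
Consider an integer $z\in Z$ with $\Phi(z)<2$. It satisfies the equations of (10), and $z_o+z_{t_n}\ge0$. So either $z=0$, or $z$ agrees with $g$ outside $o$. In the second case $F(z)\ge1$. As before, $F(0)=0$ and $F(g)=1$.

Let $K_0$ be the bidders for $o$. In the construction they ask $\pi_o=0$, and they all win. Removing any nonempty subset of them raises the optimal cost by exactly 1. This proves (ii) and (iii).

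Now give each of them the true cost $3/2^{n+1}$. Truthful bids add $3(2^n+z_o)/2^{n+1}$ to $F(z)$. The value at $0$ becomes $3/2$, the value at $g$ stays 1, and every other integer point has a value above 1. Thus $z=g$ is the unique optimum, which proves (i). ∎

### 3.4 Application to a multi-area market

The markets of Lemma 5 may have many overlapping pools. With more scenarios, a very simple requirement is enough. Consider one type of reserve in $d$ areas, with
$$x_i+y_i\ge R\quad\forall i\in[d],\qquad\sum_i(x_i+y_i)\ge2dR,\tag{12}$$
where $R$ is a positive integer. Half of the total is tied to the areas, and the other half can be bought anywhere.

**Theorem 5.** *Over all markets with requirements of the form (12) and any number of scenarios, the worst core factor is $d-1$ for continuous bids and $d^{(1/2+o(1))d}$ for grid bids. Both lower bounds hold with $d-1$ scenarios.*

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds we use block systems with $s=d-1$ families of one block each.

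- For continuous bids, take the star with blocks $\{i,d\}$, $i<d$, and $g=(-1,\dots,-1,1)$.
- For grid bids, take (11) with $T=1$ and $n=d-1$, with the sign chosen so that $\|g^-\|_1\ge\chi(d-1)$.

It suffices to redo Step 1 of Lemma 5 under (12), again with $R=\|g\|_1$ and $x^\circ=g^-$.

In the scenario with block $B$, choose integers $v_i\ge2R$ for $i\in B$, with $v(B)=(d+|B|)R$. Offer $v_i-x^\circ_i$ units at zero price in each area $i\in B$, and none elsewhere. All further units cost $2sd$.

For $z\in Z$, the local constraints in $B$ hold without any paid purchase. Each area $i\notin B$ must buy $R-x_i^\circ-z_i\ge0$ units. After these purchases, the total available is $2dR+z(B)$. Hence
$$\frac1sD_\omega(x^\circ+z)=2d\sum_{i\notin B}(R-x^\circ_i-z_i)-d\,z(B)+d\,|z(B)|.$$
Summing over the scenarios gives (5) and (6), with $\Phi(z)=d\sum_B|z(B)|$. Step 2 of Lemma 5 and (9) finish the proof. ∎

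## 4. Numerical values and analysis

Table 1 evaluates Theorems 2 and 3. The last column is a lower bound, and the other entries are exact.

**Table 1. Worst core factor in pooled markets**

| Products | $s=1$, either format | $s=2$, either format | $s=3$, continuous | $s=3$, grid |
|---|---|---|---|---|
| 4 | 1 | 2 | 3 | ≥ 3 |
| 10 | 1 | 5 | 7 | ≥ 15 |
| 19 | 1 | 10 | 13 | ≥ 127 |
| 31 | 1 | 16 | 21 | ≥ 2047 |

The two formats separate at three scenarios, where the integrality argument of Lemma 3 stops working. The worst case on the grid does not depend on the size of the increment, which is only our unit of measurement. Making the increment small therefore does not restore the continuous bound uniformly over markets.

The results have three limits.

- Since $u_j\le u_K$, a factor $\kappa$ needs at least $\kappa$ bidders or identities. The exponential examples accordingly have exponentially many. They rule out better guarantees but do not describe typical auctions.
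- For polymatroid requirements that are not pooled, we do not determine the dependence on $s$. Theorem 1a) is exact, and Theorem 1c) has the right exponent, once $s\ge d-1$.
- The probabilistic constraints of the Swiss market are outside our model. Our lower bounds show that replacing them by polymatroid constraints would not by itself ensure core outcomes.

## 5. Conclusion

We determined how far the core guarantee for increasing marginal costs extends to two-stage markets with pooled requirements. With continuous bids or at most two scenarios, it survives up to the exact factor $d-\lceil(d-1)/s\rceil$. With grid bids and three or more scenarios, the worst factor is exponential in the number of products, even though each scenario alone gives a core outcome. The grid examples use only single-increment bids, so no stronger convexity condition on weekly bid curves can exclude them. It remains open whether the formula of Theorem 2 holds for all polymatroid requirements.
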